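# A BACKWARD STABLE INEXACT LEVENBERG-MARQUARDT METHOD FOR LARGE NONLINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## Abstract

An inexact Levenberg-Marquardt method for minimising $\|f(x)\|^2$ is analysed in floating-point arithmetic. The method uses the Jacobian only in products with vectors. It stores a fixed number of vectors, a few of which are accumulated by double-word addition. We assume that the Jacobian is Lipschitz continuous, that a level set is bounded or $f$ is linear, and that two constants giving the scale of the problem are supplied. Nothing is assumed about rank or conditioning, and the residual need not be small.

It is proved that the method stops at an exact stationary point of a nearby problem. The normwise perturbation can be brought down to an absolute multiple of the error allowed in a single evaluation, however many iterations are performed. For linear problems the number of products is at most proportional to the condition number, apart from logarithms. Near a zero with full-rank Jacobian, and with suitable parameters, convergence is quadratic until the method stops.

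Examples show that the usual ratio test, exactly computed steps with a fixed damping parameter, and a single run of LSQR can each fall short of this accuracy by a power of the unit roundoff.

## 1. Introduction

Large least squares problems are commonly solved without factorising the Jacobian. Wright and Holt [21] proposed a Levenberg-Marquardt method in which each subproblem is solved approximately by LSQR [15]. They gave up the orthogonal decompositions of the stable dense codes because of fill-in and storage, and they chose LSQR for its numerical behaviour. Their convergence theory, however, is for exact arithmetic. It does not say how much accuracy is lost when the factorisation is abandoned.

We show that, in the normwise sense, only a constant factor need be lost. Suppose that residuals and Jacobian-vector products are computed to accuracy $\varepsilon$ relative to the scale of the problem. Under the smoothness and boundedness assumptions of Section 2, a modification of the method of [21] returns an exact stationary point of a problem whose residual and Jacobian have been changed by $O(\varepsilon)$. The constant is absolute. It does not depend on the dimensions, the condition number or the number of iterations, and the starting point need not be near a solution. We know of no earlier global theorem of this kind for nonlinear least squares, even for methods that use orthogonal decompositions.

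The rounding error analyses of Newton's method by Woźniakowski [20] and Tisseur [19] are local, and concern equations with a nonsingular Jacobian. Global results for trust region methods with inaccurate evaluations are given by Sun and Nocedal [18] and by Cao, Berahas and Scheinberg [4]. When function values have errors of order $\varepsilon$, they guarantee a gradient of order $\sqrt\varepsilon$. Methods that ignore function values, such as [8], do not have this source of error. But even a gradient of order $\varepsilon$ is weaker than backward stability. On a consistent linear problem with condition number $\kappa$ it permits an error $\varepsilon\kappa^2$ in the solution, where Householder's method gives $\varepsilon\kappa$ [9].

For linear problems, the attainable accuracy of LSQR was studied by Björck, Elfving and Strakoš [3]. Backward stable iterative solvers have been obtained by Epperly, Meier and Nakatsukasa [7] and by Xu and Lu [22], and for square systems by Epperly, Greenbaum and Nakatsukasa [6]. These need a matrix of full numerical rank and a preconditioner that makes it well conditioned. The linear case of our result needs neither.

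A stable linear solver does not by itself settle the nonlinear question. Close to a solution, the reduction achieved by a step is smaller than the error in the function values, so the ratio test gives no information. Moreover, errors in the residual move the iterate in well determined directions, and curvature can turn this movement into a gradient in poorly determined ones. We deal with the first difficulty by testing the accumulated reduction over many steps. We deal with the second by *lowering* the damping parameter and shortening the step once the predicted reduction falls to the level of the errors.

The algorithm is described in Section 2, and the main theorem is proved in Section 3. Section 4 treats linear and zero-residual problems. Section 5 contains the examples.

## 2. Outline of the algorithm

### 2.1 Statement of the problem

Let $f:\mathbf R^n\to\mathbf R^m$ have Jacobian $J(x)$, and let $x_0$ be a floating-point starting vector. All norms are 2-norms. The user supplies positive constants $M$ and $\xi$, and we put

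$$R(x)=\|x\|+\xi,\qquad S=\{x:\|f(x)\|\le4\|f(x_0)\|\}.$$

**(A1)** $J$ is Lipschitz continuous on $\mathbf R^n$ with constant $L\ge0$, and

$$\|f(x_0)\|\le M\xi,\qquad \|J(x)\|\le M\quad\text{and}\quad LR(x)\le M\quad\text{for }x\in S.$$

If $S$ is bounded, these inequalities hold for all large $M$. The last one ensures that rounding $x$ changes $J$ only by a rounding error relative to $M$. For $f(x)=Ax-b$ and $x_0=0$ they hold with $L=0$, any $M\ge\|A\|$, and $\xi=\|b\|/M$. The algorithm does not need to know $L$.

The *backward error* $\beta(x)$ is the least $\beta$ for which there are a vector $d$ and a matrix $E$ with

$$(J(x)+E)^T(f(x)+d)=0,\qquad\|d\|\le\beta MR(x),\qquad\|E\|\le\beta M.\tag{2.1}$$

Thus $x$ is an exact stationary point for the residual function $z\mapsto f(z)+d+E(z-x)$.

### 2.2 The arithmetic

The arithmetic is binary with unit roundoff $u$. Overflow and underflow are excluded. The following assumptions involve a number $\varepsilon\ge2u$.

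**(A2)** Scalar operations and vector norms have relative error at most $\varepsilon$. Quantities designated as *running sums* are stored as pairs of floating-point numbers. Adding a floating-point number to a running sum has relative error at most $\varepsilon^2$.

Such an addition takes a fixed number of ordinary additions [11]. A running sum is rounded to one word whenever it is used in any other arithmetic operation. The iterate $x$ is a running sum, and $\hat x$ denotes its rounded value.

**(A3)** The computed residual $\tilde f$ at any stored $x$ satisfies

$$\|\tilde f-f(x)\|\le\varepsilon\,(MR(x)+\|f(x)\|).$$

For $x\in S$, the computed products $J(x)v$ and $J(x)^Tv$ have errors at most $\varepsilon M\|v\|$.

The evaluation routines receive $\hat x$. The bounds include the effect of this rounding, and the first is understood to hold also with $\hat x$ in place of $x$. No residual or matrix-vector product is computed in extra precision.

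### 2.3 The subproblem

Write $J=J(x)$, and let $g$ be the computed value of $J^T\tilde f$. Given a damping parameter $\lambda$ and a forcing term $\eta$, we call a pair $(y,w)\in\mathbf R^n\times\mathbf R^m$ *admissible* if it passes, in floating-point arithmetic, the test

$$\|Jy-w\|\le\eta D,\qquad\|g+J^Tw+\lambda^2y\|\le\eta\lambda D,\qquad D=(\|w\|^2+\lambda^2\|y\|^2)^{1/2}.\tag{2.2}$$

The vector $y$ is the step, and $D^2$ estimates the predicted reduction in the sum of squares.

An admissible pair can be found as follows. Put $\bar M=\max\{M,\lambda\}$. A *cycle of length $k$* starts from $y_0=y$, $w_0=Jy$, $v_0=0$ and computes

$$v_{t+1}=v_t-\bar M^{-2}(g+J^Tw_t+\lambda^2y_t),\qquad y_{t+1}=y_t+v_{t+1},\qquad w_{t+1}=w_t+Jv_{t+1}.\tag{2.3}$$

It then replaces $(y,w)$ by the mean of $(y_t,w_t)$ over $0\le t<k$, rounded to one word. The vector $y_t$ and the two sums that form the mean are running sums.

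The *inner iteration* takes $k=1,2,4,\dots$ in turn. For each $k$ it sets $y=0$ and performs $\lceil\log_2(8\bar M/(\eta\lambda))\rceil$ cycles. It returns as soon as a cycle produces an admissible pair.

### 2.4 The algorithm

The remaining inputs are a tolerance $\tau$ and a first estimate $K_0\ge0$ of $L$. We write $h=\|\tilde f\|$ and $R=R(x)$ at the current point, and $h_+$, $R_+$ for the same quantities at the trial point $x_+$. We also write

$$\omega=h/R,\qquad T=T(\lambda)=\tau M\max\{R,\,h/\lambda\}.$$

In each subproblem the forcing term may be any number with

$$\frac{\tau M}{100\lambda}\le\eta\le\frac1{100}\min\Big\{1,\frac\lambda\omega\Big\}.\tag{2.4}$$

The scalar $U$ below is a running sum. On EXIT, the point named is rounded to one word and returned.

**0:** Set $x:=x_0$, $K:=K_0$, $U:=h+\tfrac12\tau MR$. *If* $h\le\tau MR$ *then* EXIT with $x$.

**1:** Find an admissible pair for the damping parameter $\omega$. *If* $D\le\tau MR$ *then* EXIT with $x$.

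**2:** Set $\nu:=2\big((K+\tau M/R)h\big)^{1/2}$, and find an admissible pair for the damping parameter $\nu$.
*If* $\nu\le\omega$ or $D\ge T(\nu)/4$, *then* keep this pair and set $\lambda:=\nu$, $\alpha:=1$.
*Otherwise* take $y$ and $D$ from step 1, set $\lambda:=\omega$, and let $\alpha$ be the largest power of 2 not exceeding $\omega^2/\nu^2$.

**3:** Set $x_+:=x+\alpha y$ and $p:=\alpha\max\{D,T(\lambda)/4\}^2/(4h)$, and evaluate the residual at $x_+$.
*If* $h_+\le\tau MR_+$ *then* EXIT with $x_+$.
*If* $h_+-\tfrac12\tau MR_+\le U-p$, *then* set $x:=x_+$ and $U:=\min\{U-p,\ h_++\tfrac12\tau MR_+\}$, and go to 1.

**4:** Set $K:=\max\{4K,\tau M/\xi\}$. Let $x$ be the point with least $h$ among $x_0$ and the points accepted so far. Set $U:=h+\tfrac12\tau MR$, and go to 1.

### 2.5 Implementation notes

The parameter $\nu$ is a standard one, with $\nu^2$ proportional to the residual norm [13, 14]. The parameter $\omega$ has the form used by Yamashita and Fukushima [23]. It is also the weight in the Karlson-Waldén estimate of the linear backward error [12], which is the reason for using it here.

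The forcing test of [21] measures the residual of the normal equations. Merely rounding $y$ can change that residual by $uM^2\|y\|$. The test (2.2) avoids the difficulty by keeping $w$ separate from $Jy$, as in Björck's refinement of the augmented system [2]. That refinement in fixed precision can produce stability goes back to Jankowski and Woźniakowski [10]. Averaging with restarts is familiar from primal-dual methods [1].

The outer iteration relies only on the test (2.2). One may therefore try LSQR or a preconditioned solver first, and use (2.3) only if the test fails.

Once $K\ge L$, the number $U$ is an upper bound for $\|f(x)\|$, up to the final step. Predicted reductions that are too small to be observed singly are subtracted from $U$ until their total can be checked. The allowance for error in step 3 is in the spirit of [18], but it is granted once for a whole sequence of steps.

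## 3. Convergence properties

Assumptions (A1)–(A3) are in force. We first relate the backward error to the predicted reduction, and show that the inner iteration succeeds. We then show that, when $K\ge L$, every step either reduces $\|f\|$ by at least $p$ or is the last.

The letters $c$ and $C$, and the symbol $O(\cdot)$, refer to positive absolute constants. We put $\zeta=\varepsilon/\tau$, and suppose that $\tau\le1$ and that $\zeta$ is below a sufficiently small absolute constant. Except in Lemma 2 and in the statements of the theorems, we choose units in which $M=1$. The scalars $h,R,\omega,\nu,\eta,D,T,p$ are computed from their defining expressions with relative error $O(\varepsilon)$. We suppress the resulting factors $1+O(\varepsilon)$, for which all the estimates leave room.

For given $x$ and $\lambda>0$, write $f=f(x)$ and

$$N=J^TJ+\lambda^2I,\qquad\|y\|_N=\|N^{1/2}y\|,\qquad y^*=-N^{-1}J^Tf,\qquad D^*=\|y^*\|_N.$$

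Then

$$(D^*)^2=-f^TJy^*=\max_y\big\{\|f\|^2-\|f+Jy\|^2-\lambda^2\|y\|^2\big\},\tag{3.1}$$

and for all $e_1,e_2$,

$$\|N^{-1/2}(J^Te_1+e_2)\|\le\|e_1\|+\|e_2\|/\lambda.\tag{3.2}$$

The first lemma is a form of the estimate in [12]. The matrix $E$ in its proof is due to Stewart [17].

**LEMMA 1.** *If $f\ne0$, then $\beta(x)\le2D^*\max\{1/R,\ \lambda/\|f\|\}$.*

PROOF. If $\|f\|\le2D^*$, take $d=-f$ and $E=0$. Otherwise take $d=Jy^*$ and put $r=f+d$. Then $\|d\|\le D^*$, $\|r\|\ge\|f\|/2$, and $\|J^Tr\|=\lambda^2\|y^*\|\le\lambda D^*$. The matrix $E=-rr^TJ/\|r\|^2$ satisfies $(J+E)^Tr=0$ and $\|E\|\le2\lambda D^*/\|f\|$. □

Let $\sigma(x)\ge0$ be the square root of the least eigenvalue of $J(x)^TJ(x)$.

**LEMMA 2.** *There is an absolute constant $C_1$ with the following property. If $x\in S$, $\eta\le1/100$ and $\eta\lambda\ge C_1\varepsilon\bar M$, then the inner iteration returns an admissible pair after*

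$$O\Big(\frac{\bar M}{\mu}\log\frac{\bar M}{\eta\lambda}\Big)$$

*products with $J$ and $J^T$, where $\mu=(\lambda^2+\sigma(x)^2)^{1/2}$.*

PROOF. Choose units with $\bar M=1$. The eigenvalues of $N$ lie in $[\mu^2,2]$, and $\varepsilon/\mu\le1/C_1$. Put $y^\dagger=-N^{-1}g$ and $D_0=\|y^\dagger\|_N$, so that $\|g\|\le\sqrt2D_0$. If $g=0$, the first cycle returns the admissible pair $(0,0)$. Otherwise it is enough to show that the test is passed for the power of two with $6/\mu\le k<12/\mu$.

Consider a cycle of this length that starts with $\delta=\|y_0-y^\dagger\|_N\le D_0$. From the stored vectors define, exactly,

$$s_t=g+J^Tw_t+\lambda^2y_t,\qquad a_t=N^{-1/2}s_t,\qquad\rho_t=w_t-Jy_t.$$

Since $s_t=N(y_t-y^\dagger)+J^T\rho_t$, we have

$$\big|\,\|y_t-y^\dagger\|_N-\|a_t\|\,\big|\le\|\rho_t\|.\tag{3.3}$$

At the start, $\|\rho_0\|\le\varepsilon\|y_0\|\le2\varepsilon D_0/\mu$ and $\|a_0\|\le\delta+\|\rho_0\|$.

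Suppose that $\|a_t\|,\|v_t\|\le4D_0$ and $\|\rho_t\|\le D_0$. Then $\|y_t\|_N$ and $\|w_t\|$ are $O(D_0)$, and $\|y_t\|=O(D_0/\mu)$. The updates of $v$ and $w$ have errors $O(\varepsilon D_0)$. The update of the running sum $y_t$ has error $O(\varepsilon^2D_0/\mu)$, which is also $O(\varepsilon D_0)$. Hence

$$\begin{aligned}v_{t+1}&=v_t-N^{1/2}a_t+O(\varepsilon D_0),\\ a_{t+1}&=a_t+N^{1/2}v_{t+1}+O(\varepsilon D_0),\\ \rho_{t+1}&=\rho_t+O(\varepsilon D_0).\end{aligned}\tag{3.4}$$

Without the error terms, the map $(v,a)\mapsto(v',a')$ in (3.4) preserves the quadratic form $\Phi(v,a)=\|v\|^2+\|a\|^2-v^TN^{1/2}a$, because

$$\Phi(v,a)=v^Tv'+\|a\|^2=\|v'\|^2+a^Ta'=\Phi(v',a').$$

This form lies between $(1-2^{-1/2})$ and $(1+2^{-1/2})$ times $\|v\|^2+\|a\|^2$. Summing the errors in the norm $\Phi^{1/2}$, and using $k<12/\mu$, we obtain

$$\|v_t\|,\ \|a_t\|\le3\delta+O(\varepsilon D_0/\mu),\qquad\|\rho_t\|=O(\varepsilon D_0/\mu).$$

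For large $C_1$ these bounds imply the ones supposed. By induction they hold for all $t\le k$.

The first line of (3.4) gives $\sum_{t<k}s_t=-v_k+O(k\varepsilon D_0)$. Both $s_t$ and $\rho_t$ are affine in $(y_t,w_t)$. Since $k\varepsilon\le1$, the means of $y_t$ and $w_t$ are computed with errors $O(\varepsilon D_0/\mu)$ and $O(\varepsilon D_0)$ respectively. The output of the cycle therefore has residuals $s$ and $\rho$ with

$$\|s\|\le\tfrac12\mu\delta+O(\varepsilon D_0),\qquad\|\rho\|=O(\varepsilon D_0/\mu).\tag{3.5}$$

By (3.3), applied to this output, the next cycle starts with $\delta'\le\delta/2+O(\varepsilon D_0/\mu)\le D_0$.

Let $l=\lceil\log_2(8/(\eta\lambda))\rceil$. Cycle number $l$ starts with $\delta\le2^{1-l}D_0+O(\varepsilon D_0/\mu)$. Its output has $D\ge\|y\|_N-\|\rho\|\ge D_0/2$, and (3.5) gives

$$\|s\|\le(0.36\,\eta\lambda+O(\varepsilon))D,\qquad\|\rho\|=O(\varepsilon D/\lambda).$$

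The errors made in evaluating these two norms are $O(\varepsilon D)$ and $O(\varepsilon D/\lambda)$. For large $C_1$ the test (2.2) is passed. □

We call an iteration *regular* if

$$x\in S,\qquad h>\tau R,\qquad K\le\max\{4L,\tau/\xi\}.$$

It will turn out that all iterations are regular. At a regular iteration $\|f\|\le4\xi\le4R$, so that

$$h=\|f\|+O(\varepsilon R)=(1+O(\zeta))\|f\|.$$

Since $LR\le1$ and $\tau R<h=O(\xi)$, we also have $KR=O(1)$. For both $\lambda=\omega$ and $\lambda=\nu$ it follows that

$$\tau\le\lambda=O(1),\qquad\lambda^2\ge\tau\omega,\qquad T\le h.\tag{3.6}$$

In particular the interval (2.4) is not empty, and Lemma 2 applies.

In both branches of step 2 we have $\lambda\le\nu$ and $\lambda^2/(2\nu^2)\le\alpha\le\lambda^2/\nu^2$. As $T\ge\tau h/\lambda$, this gives

$$p\ge\frac{\tau^2}{512(K+\tau/R)}\ge c\tau^2R.\tag{3.7}$$

**LEMMA 3.** *At a regular iteration, an admissible pair for $\lambda\in\{\omega,\nu\}$ satisfies*

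$$Ny+J^Tf=J^Te_1+e_2,\qquad\|e_1\|\le2\eta D+O(\varepsilon R),\qquad\|e_2\|\le2\eta\lambda D+O(\varepsilon h).\tag{3.8}$$

*Moreover,*

$$\big|\|y\|_N-D\big|\le2\eta D,\qquad\|y-y^*\|_N\le4\eta D+O(\zeta T),\qquad|D-D^*|\le0.06D+O(\zeta T).\tag{3.9}$$

PROOF. The test (2.2) and (3.6) imply $\|g\|=O(D)$. The two left sides of (2.2) are therefore evaluated with errors $O(\varepsilon D/\lambda)$ and $O(\varepsilon D)$. By (2.4), $\varepsilon\le100\zeta\eta\lambda$. So (2.2) holds exactly with $2\eta$ in place of $\eta$, which gives the first inequality of (3.9). Now (3.8) holds with

$$e_1=(Jy-w)+(f-\tilde f),\qquad e_2=(g+J^Tw+\lambda^2y)+(J^T\tilde f-g).$$

The second inequality of (3.9) follows from (3.2), since $\varepsilon\max\{R,h/\lambda\}=\zeta T$. The third follows from the first two. □

Since $D^*\le\|f\|$ and $T\le h$, the lemma also shows that $D=O(h)$.

The step taken is called *long* if $D\ge T/4$, and *short* otherwise. A step taken from step 1 has $D>\tau R=T$ and is long. A short step therefore has $\lambda=\nu\le\omega$ and $\alpha=1$.

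**LEMMA 4.** *At a regular iteration with $K\ge L$, the vector $q=f(x_+)-f-\alpha Jy$ satisfies*

$$\|q\|\le\tfrac12L\alpha^2\|y\|^2+O(\zeta p),\qquad\text{and}\qquad\|J(x_+)-J\|\le L\alpha\|y\|+O(\varepsilon).\tag{3.10}$$

*Furthermore,*

$$\|f(x_+)\|\le\|f\|-0.31\,\alpha D^2/h+O(\zeta p).\tag{3.11}$$

*In particular, a long step gives $\|f(x_+)\|\le\|f\|-1.2p$.*

PROOF. Multiplication by $\alpha$ is exact. So $x_+=x+\alpha y+e$, with $\|e\|\le\varepsilon^2(R+\alpha\|y\|)$. The definition of $p$ gives $\alpha\|y\|\le\alpha D/\lambda\le16p/\tau$. Together with (3.7), this shows that $\|e\|=O(\zeta^2p)$. Also

$$L\alpha\|y\|\le KD/\nu=O(\nu)=O(1),$$

and hence $L\|e\|=O(\varepsilon^2)$. The Jacobian is therefore $O(1)$ on the segment from $x+\alpha y$ to $x_+$, and (3.10) follows.

We have $f^TJy=-\|y\|_N^2+y^TN(y-y^*)$. Using $\alpha\le1$, $\eta\le1/100$ and (3.9),

$$\|f+\alpha Jy\|^2-\|f\|^2\le-\alpha\|y\|_N^2+2\alpha\|y\|_N\|y-y^*\|_N\le-0.87\alpha D^2+O(\zeta\alpha TD).$$

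Both $\alpha D^2/h$ and $\alpha TD/h$ are $O(p)$. The inequality $a\le b+(a^2-b^2)/(2b)$, for $b>0$, now gives

$$\|f+\alpha Jy\|\le\|f\|-0.435\,\alpha D^2/h+O(\zeta p).$$

Finally,

$$\tfrac12L\alpha^2\|y\|^2\le\frac{K\alpha D^2}{2\nu^2}\le\frac{\alpha D^2}{8h},$$

which proves (3.11). For a long step, $\alpha D^2/h=4p$. □

**LEMMA 5.** *Suppose that a regular iteration with $K\ge L$ takes a short step. Then $p\le\tau R/256$ and $R_+\ge0.93R$. If a regular iteration follows at $x_+$, it exits in step 1.*

PROOF. Here $T=\tau h/\nu$ and $D<T/4$. The definition of $\nu$ gives

$$T\le h/2,\qquad T/\nu\le R/4,\qquad LT/\nu\le\tau/4.$$

Hence $p=T^2/(64h)\le\tau R/256$, and

$$\|y\|\le R/16,\qquad L\|y\|\le\tau/16,\qquad\nu^2\|y\|\le\tau h/4,\qquad\|Jy\|\le0.13h.$$

The first of these bounds gives $R_+\ge0.93R$.

By (2.4), $\eta D\le\nu T/(400\omega)=\tau R/400$. From (3.8) and (3.10) we obtain

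$$\|e_1\|+\|q\|\le0.01\tau R,\qquad\|e_2\|\le(0.005+O(\zeta))\tau h.$$

Put $r=f+Jy-e_1$, so that $f(x_+)=r+e_1+q$. Then $\|r\|\le1.15h$ and $h_+\ge0.85h$. Equation (3.8) says that $J^Tr=e_2-\nu^2y$. Therefore

$$\|J(x_+)^Tr\|\le\Big(0.005+\frac14+\frac{1.15}{16}+O(\zeta)\Big)\tau h\le0.33\tau h.$$

Now apply (3.2) at $x_+$, with damping parameter $h_+/R_+$, to the decomposition

$$J(x_+)^Tf(x_+)=J(x_+)^T(e_1+q)+J(x_+)^Tr.$$

The value of $D^*$ there is at most

$$0.01\tau R+0.33\tau hR_+/h_+\le0.41\tau R_+.$$

By (3.9), the value of $D$ computed in step 1 is less than $\tau R_+$. □

We can now prove the main result.

**THEOREM 6.** *There are absolute constants $C_0$ and $C$ with the following property. Suppose that (A1)–(A3) hold, that $0\le K_0\le L$, and that $C_0\varepsilon\le\tau\le1$. Then the algorithm, executed in floating-point arithmetic, returns a point $\hat x$ with*

$$\beta(\hat x)\le3\tau.$$

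*The number of evaluations of $f$ is at most*

$$C\Big(\frac{L\|f(x_0)\|}{\tau^2M^2}+\frac1\tau\Big).\tag{3.12}$$

*An iteration at $x$ uses at most $C\min\{M/\sigma(x),1/\tau\}\log(2/\tau)$ products with $J$ and $J^T$. The storage, apart from that of the evaluation routines, is $O(m+n)$.*

PROOF. Let $h_0$ be the initial value of $h$. If the algorithm does not exit in step 0, then $h_0>\tau\xi$ and the first iteration is regular. Call a maximal sequence of iterations with the same $K$ a *phase*. We show by induction that every iteration is regular.

Each phase starts with $U\le\frac32h_0$. At the start of any regular iteration, steps 0, 3 and 4 ensure that

$$|U-h|\le(\tfrac12+O(\zeta))\tau R.\tag{3.13}$$

In particular $0<U=O(R)$. By (A2) and (3.7), the difference $U-p$ is formed with error $O(\zeta^2p)$. So every accepted step lowers $U$ by at least $p/2$. An accepted point has $h_+>\tau R_+$, and hence $h_+\le2U\le3h_0$. By (A3) it lies in $S$.

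It remains to bound $K$. Consider a phase with $K\ge L$. It starts with $U\ge\|f(x)\|$. By (3.11) and (A3), its trial points satisfy $h_+=\|f(x_+)\|+O(\zeta\tau R_+)$.

For a long step, Lemma 4 gives $\|f(x_+)\|\le U-1.2p$. Unless the algorithm exits, the step is accepted, and the inequality $U\ge\|f(x)\|$ is preserved.

For a short step, (3.11) and Lemma 5 give

$$h_+-\tfrac12\tau R_+\le U-(\tfrac12-O(\zeta))\tau R_+\le U-2p.$$

Unless the algorithm exits at once, the step is accepted, and by Lemma 5 the algorithm then exits in step 1.

Thus step 4 is reached only when $K<L$. It follows that $K\le\max\{4L,\tau/\xi\}$ throughout, and the induction is complete.

By (3.7) and the positivity of $U$, a phase contains $O(h_0(K+\tau/\xi)/\tau^2)$ accepted steps. This bound also covers the last iteration of the phase, because $h_0>\tau\xi$. After the first phase, $K$ is at least $\tau/\xi$ and grows geometrically. The total number of iterations is therefore $O(h_0(L+\tau/\xi)/\tau^2)$. Since $h_0=O(\xi)$, this proves (3.12). The bound on products follows from Lemma 2, (2.4) and (3.6).

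If the exit is in step 0 or step 3, then (A3) gives $\|f(\hat x)\|\le2\tau R(\hat x)$. We may take $d=-f(\hat x)$ and $E=0$ in (2.1).

If the exit is in step 1, then $D^*\le1.07\tau R$ by (3.9). Lemma 1 with $\lambda=\omega$ gives $\beta(x)\le2.2\tau$. By (A1), rounding $x$ changes $f$ by $O(\varepsilon R)$ and $J$ by $O(\varepsilon)$. These changes can be absorbed in $d$ and $E$, so $\beta(\hat x)\le3\tau$. □

The choice $\tau=C_0\varepsilon$ gives backward stability. The first term of (3.12) has the form known for regularised Gauss-Newton methods in exact arithmetic [14, 24]. It is the dominant term as soon as $\tau\le L\|f(x_0)\|/M^2$.

## 4. Linear and zero-residual problems

The bound (3.12) covers the worst nonconvex case. In two important cases far fewer iterations are needed.

### 4.1 The linear problem

**THEOREM 7.** *Let $f(x)=Ax-b$, where $A$ has any rank and $b\ne0$. Take $M\ge\|A\|$, $\xi=\|b\|/M$, $x_0=0$ and $K_0=0$. Suppose that (A2) and (A3) hold and that $C_0\varepsilon\le\tau\le1$. Then the returned point is an exact minimiser of $\|(A+\Delta A)z-(b+\Delta b)\|$, where*

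$$\|\Delta A\|\le6\tau M,\qquad\|\Delta b\|\le3\tau\|b\|.$$

*The algorithm uses $O(\log^2(2/\tau))$ outer iterations and*

$$O\big(\min\{\kappa,1/\tau\}\log^3(2/\tau)\big)$$

*products with $A$ and $A^T$. Here $\kappa=M/\sigma$, which is infinite if $A$ lacks full column rank.*

PROOF. Since $K=L=0$, no step is rejected, and all steps except possibly the last are long. We have $\nu^2=4\tau h/R$, and so $\alpha\ge1/8$. By (3.7) and (3.9), a long step satisfies

$$p\ge c\tau R,\qquad p\ge c(D^*)^2/h.$$

Fix $\varrho=2^j\xi$ with $j\ge0$, and consider the long steps that start from points with $\varrho\le R<2\varrho$. They need not be consecutive. At such a point put

$$G=\|f(x)\|-\min_{\|z\|\le2\varrho}\|f(z)\|,$$

so that $0\le G\le\xi$. In (3.1), take for $y$ the vector from $x$ to a minimiser in this ball. This gives

$$(D^*)^2\ge\|f\|G-16\lambda^2\varrho^2\ge\|f\|G-64\tau hR.$$

Hence $G+\tau\xi=O(p)$. Every long step reduces $\|f\|$ by at least $p$. So $G+\tau\xi$ is multiplied by at most $1-c$ from one of the steps under consideration to the next, and there are $O(\log(2/\tau))$ of them. Because $\tau R<h=O(\xi)$, only $O(\log(2/\tau))$ values of $j$ occur. This proves the bound on iterations, and Theorem 6 gives the bound on products.

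Let $d$ and $E$ be as in (2.1) at $\hat x$, and put $r=A\hat x-b+d$. Then $\|A^Tr\|\le3\tau\|r\|$ and $\|d\|\le3\tau(\|\hat x\|+\|b\|)$. We can therefore write $d=E_1\hat x-\Delta b$ with $\|E_1\|\le3\tau$ and $\|\Delta b\|\le3\tau\|b\|$.

Let $P$ be the orthogonal projector onto $r^\perp$, and set $A+\Delta A=P(A+E_1)$. The residual of $\hat x$ in the perturbed problem is a multiple of $r$, and $(A+\Delta A)^Tr=0$. So $\hat x$ is a minimiser. Finally, $\|\Delta A\|\le\|(I-P)A\|+\|E_1\|\le6\tau$. □

Even in exact arithmetic, large linear systems require a number of products proportional to $\kappa$ in the worst case [5].

### 4.2 Quadratic convergence

The next result is a floating-point counterpart of Theorem 11 of [21].

**THEOREM 8.** *In addition to the hypotheses of Theorem 6, suppose that $f(x^*)=0$, that $J(x^*)$ has full column rank, and that $K_0>0$. Suppose also that the forcing term in step 2 satisfies*

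$$\eta\le\max\{\tau M/(100\nu),\ \omega/M\}.$$

*Then there are a neighbourhood of $x^*$ and a constant $\Gamma$, both independent of $\tau$ and $\varepsilon$, with the following property. Once an iterate lies in this neighbourhood, every further step either causes an exit or is accepted with*

$$\|f(x_+)\|\le\Gamma\|f(x)\|^2.$$

*The algorithm exits after at most $\Gamma\log\log(4/\tau)$ further iterations.*

PROOF. Let $O'(\cdot)$ allow constants that depend on $f$, $x^*$, $M$, $\xi$, $L$ and $K_0$. In a small ball about $x^*$ the value $\sigma(x)$ is bounded away from zero, and $\|x-x^*\|=O'(\|f\|)$. Consider an iteration in this ball with $h$ sufficiently small.

We have $4K_0h\le\nu^2=O'(h)$ and $\omega\le h/\xi$. Hence $\nu>\omega$ and $T(\nu)=\tau R$. Since $f=J(x-x^*)+O'(h^2)$, the exact step for the damping parameter $\nu$ satisfies

$$f+Jy^*=\nu^2(JJ^T+\nu^2I)^{-1}f=O'(h^2).$$

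By (3.1) and (3.9), $0.9h\le D\le1.1h$. Step 2 therefore chooses $\lambda=\nu$ and $\alpha=1$, and we have $\|y\|=O'(h)$ and $p\le0.31h$.

By (3.9), the condition on $\eta$, and $h/\nu\le R$,

$$\|J(y-y^*)\|\le O'(h^2)+(0.044+O(\zeta))\tau R.$$

The Taylor remainder is $O'(h^2)$, and the error in updating $x$ is at most $2\varepsilon^2R$. Thus

$$\|f(x_+)\|\le O'(h^2)+\tau R/10.\tag{4.1}$$

For small $h$ we have $R_+\ge0.9R$, so $h_+-\frac12\tau R_+\le O'(h^2)$. By (3.13), $U-p\ge0.18h$. The acceptance test is therefore satisfied.

If there is no exit, then $h_+>\tau R_+$, and the last term of (4.1) is at most $\frac12\|f(x_+)\|$. This gives the quadratic bound. Since $\|x_+-x^*\|=O'(h)$, the argument can be repeated at $x_+$. An exit occurs at the latest when $h\le\tau\xi$. □

## 5. Discussion and examples

The method differs from that of [21] in its acceptance test, in its choice of step and in its inner iteration. We give one example for each difference.

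### 5.1 The outer iteration

EXAMPLE I. This example shows the familiar limit of the ratio test. Let $f(x)=(x,1)^T$, $M=1$, $\xi=2$, and let $x_0$ be a floating-point number between $\sqrt u/4$ and $\sqrt u/2$. The computed sum of squares at $x_0$ is 1, and no point has a smaller computed value. A test that demands an observed decrease accepts no step. Yet (2.1) shows that $\beta(x_0)\ge c\sqrt u$.

EXAMPLE II. Exact linear algebra and the removal of the ratio test are not sufficient. Let $a=\varepsilon^{1/3}$ be small, and let

$$f(x)=\big(ax^{(1)},\ a^2+\tfrac12s^2\big)^T,\qquad s=x^{(1)}+x^{(2)},\qquad x_0=(0,a^2)^T.$$

Assumption (A1) holds with $\xi=1$ and an absolute constant $M$. The origin is a nondegenerate minimiser.

Take full Levenberg-Marquardt steps with $\lambda=a$. Suppose that the only error is one of $\pm\varepsilon$ in the first component of each residual. With $x=a^2X$ and $X$ bounded, substitution gives

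$$X_+=\big(-\tfrac12(X^{(2)}\pm1),\ -X^{(1)}\big)^T+O(a^2).$$

The linear part contracts the norm $(2(X^{(1)})^2+(X^{(2)})^2)^{1/2}$ by the factor $2^{-1/2}$. The damping is thus well suited to exact arithmetic, and $X$ remains bounded for every choice of signs.

At each step the two signs give values of $s/a^2$ that differ by $1+O(a^2)$. The signs can therefore be chosen so that $|s|\ge a^2/3$ at every iterate. The second component of the equation in (2.1) is

$$E_{12}(ax^{(1)}+d_1)+(s+E_{22})(a^2+\tfrac12s^2+d_2)=0.$$

If $\beta\le ca^2$ with $c$ small, the second term has magnitude at least $a^4/8$ and the first is smaller, which is impossible. Hence $\beta\ge c\varepsilon^{2/3}$ at every iterate.

### 5.2 A single run of LSQR

The last example uses actual rounding to nearest. It is in the spirit of the exactly computed Lanczos runs of Šimonová and Tichý [16]. The matrices are given as operators whose products with vectors are correctly rounded.

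**PROPOSITION 9.** *Let $n=4^l\ge4$ with $un^{3/2}\le1/2$. There are $n\times n$ matrices $A_0,A_1$, with condition numbers $O(n)$, and a unit vector $b$, with the following properties.*

(i) *The floating-point Golub-Kahan bidiagonalisation started from $b$ produces identical vectors and coefficients for $A_0$ and $A_1$, with or without reorthogonalisation.*

(ii) *Suppose that, for both $i=0$ and $i=1$, a vector $x$ is a least squares solution for some data $(A_i+\Delta A_i,\ b+\Delta b_i)$ with $\|\Delta A_i\|\le\delta\|A_i\|$ and $\|\Delta b_i\|\le\delta$. Then $\delta\ge cu\sqrt n$.*

PROOF. Let $\mathbf 1$ denote a vector of ones and $\mathbf e$ the first coordinate vector. Let $Q$ be the $l$-fold Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-I$. It is symmetric and orthogonal, its entries are $\pm2^{-l}$, and $Q\mathbf 1=\mathbf 1$. Denote its columns by $q_j$.

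Let $B$ be lower bidiagonal, with diagonal $\gamma_1,\dots,\gamma_n$ and subdiagonal $-\theta_2,\dots,-\theta_n$. Take $\gamma_1=2^{-l}$, and let $\theta_2,\gamma_2,\theta_3,\gamma_3,\dots$ be the periodic sequence $1,2,4,1,2,4,\dots$. Put

$$Z=\frac{u}{8\sqrt n}(\mathbf 1-\mathbf e)\mathbf 1^T,\qquad A_0=QBQ,\qquad A_1=Q(B+Z)Q,\qquad b=q_1.$$

With $\theta_1=\theta_{n+1}=0$, we have

$$A_0q_j=\gamma_jq_j-\theta_{j+1}q_{j+1},\qquad A_0^Tq_j=\gamma_jq_j-\theta_jq_{j-1}.$$

All entries of these vectors are floating-point numbers. Except in $A_0^Tq_1$, they have magnitude at least $1/(2\sqrt n)$.

Replacing $A_0$ by $A_1$ leaves $A_0^Tq_1$ unchanged. It alters each entry of the other products by at most $3u/(16\sqrt n)$, which is a relative change of less than $u/2$. Rounding to nearest removes this change. The remaining subtractions, inner products, norms and divisions are exact. Both runs therefore generate the vectors $\pm q_j$ and the coefficients $\gamma_j,\theta_j$. This proves (i).

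For $i\ge j$ we have $(B^{-1})_{ij}=\gamma_j^{-1}\prod_{t=j+1}^i\theta_t/\gamma_t$. The ratios repeat the pattern $\frac12,4,\frac12$, so each product lies in $[\frac14,4]$. Bounding the Frobenius norm gives $\|B^{-1}\|\le6n$. Since $\|Z\|\le u\sqrt n/8$, it follows that $\|A_i\|\le9$ and $\|A_i^{-1}\|\le12n$. The vector $z_0=B^{-1}\mathbf e$ has all its entries in $[\sqrt n/4,\,4\sqrt n]$.

Since $1/n\ge2u\sqrt n$, in proving (ii) we may assume that $\delta n$ is below a small absolute constant. The perturbed matrices are then nonsingular, so $x$ solves both perturbed systems exactly. For $z=Qx$ this gives

$$\|Bz-\mathbf e\|\le\delta(9\|z\|+1),\qquad\|(B+Z)z-\mathbf e\|\le\delta(9\|z\|+1).$$

The first inequality implies $\|z-z_0\|\le n/8$. Hence $\|z\|\le5n$ and $\mathbf 1^Tz\ge n^{3/2}/8$. The two inequalities together now yield

$$cun^{3/2}\le\|Zz\|\le2\delta(45n+1).\qquad\square$$

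Any solver whose output is determined by this one bidiagonalisation thus has backward error at least $cu\sqrt n$ on one of the two problems. This includes LSQR, with any damping parameter and any stopping rule based on its own recurrences. For the largest permitted $n$ the bound is of order $u^{2/3}$. On the same problems, (A2) and (A3) hold with $\varepsilon=O(u)$ if norms are accumulated as running sums, and Theorem 7 gives backward error $O(u)$. The proposition makes no claim about LSQR with restarts.

### 5.3 Scope of the results

Like the global theorem of [21], Theorem 6 concerns stationary points, which need not be minimisers. The backward error is normwise and is measured against the supplied $M$ and $\xi$, so overestimating them weakens the conclusion. The perturbation need not preserve sparsity. The constants were chosen to keep the proofs short, the estimate $K$ is never reduced, and we report no numerical tests.
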